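\RequirePackage{fix-cm}
\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newcommand{\cO}{{\cal O}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cT}{{\cal T}}
\DeclareMathOperator{\viol}{viol}

\begin{document}

\title{\bf High-accuracy trend filtering and convex regression on a uniform grid in subpolynomial time per update and query}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-order GNIO in subpolynomial time per operation}
\institute{}
\maketitle

\begin{abstract}
Dynamic programming solves the least squares generalized nearly isotonic optimization (GNIO) problem in linear time, absorbing one observation after another. No comparable guarantee is known when first differences are replaced by differences of order $k\ge2$, as in trend filtering and convex regression. We give one for every fixed $k$. Consider $n$ equally spaced, equally weighted observations. Suppose that the observations and the finite penalty parameters are integers, and that they and $1/\varepsilon$ are polynomially bounded in $n$. After $n^{1+o(1)}$ preprocessing, a deterministic data structure changes any observation or parameter, and returns any coordinate of the fit to any window of the data within $\varepsilon$, in worst-case time $n^{o(1)}$. It also returns the optimal value of any window within $\varepsilon$ in amortized time $n^{o(1)}$. No assumption is made on the number of knots or on nondegeneracy. Consequently, online trend filtering and convex--concave regression with an unknown inflection point can be carried out to accuracy $\varepsilon$ in total time $n^{1+o(1)}$.
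\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $y_1,\ldots,y_n$ be observations, let $0\le\lambda_j,\mu_j\le+\infty$, and write $\Delta x_j=x_{j+1}-x_j$. For a window $1\le a\le b\le n$, we study the problem
\begin{equation}\label{eq:main}
V(a,b)=\min_{x_a,\ldots,x_b}\ \frac12\sum_{i=a}^b(x_i-y_i)^2+\sum_{j=a}^{b-k}\Big(\lambda_j(-\Delta^kx_j)_++\mu_j(\Delta^kx_j)_+\Big),
\end{equation}
where an infinite parameter stands for a sign constraint. We call the unique minimizer $x^{[a,b]}$ the {\it fit} to the window. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The order $k\ge1$ is fixed and $n\ge2$. The $y_i$ are integers with $|y_i|\le U$, and $\lambda_j,\mu_j\in\{0,\ldots,U,+\infty\}$, where $U\ge1$. The accuracy is $\varepsilon\in(0,1/2]$, and $L=\lceil\log_2(nU/\varepsilon)\rceil$.
\end{assumption}
\noindent Fixed-point data reduce to this case by scaling. Our running times are for a random access machine and include the bit cost of arithmetic.

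For $k=1$, problem \eqref{eq:main} is the unweighted $\ell_2$ case of the {\it generalized nearly isotonic optimization} (GNIO) model of Yu, Chen and Li \cite{YCL}, which contains isotonic, nearly isotonic and unimodal regression and the fused lasso. For $k\ge2$, the choice $\lambda_j=\mu_j=\lambda$ gives trend filtering \cite{SDN,KKBG,Tib}. For $k=2$ and $\mu_j=0$, one obtains convex regression if $\lambda_j=+\infty$, and nearly convex regression \cite{THT} if $\lambda_j=\lambda$.

We first recall what is known about algorithms. For $k=1$, dynamic programming (DP) solves \eqref{eq:main} with $\cO(n)$ operations \cite{Johnson,KPR,YCL}. It updates the value function of a prefix when an observation is appended, so the work spent on one problem is reused for the next. This reuse is also what makes unimodal regression with an unknown mode as cheap as isotonic regression \cite{Stout}. Moreover, the dual problem for $k=1$ is a shortest path problem in a polygon, for which fast queries are classical \cite{GH}.

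For $k\ge2$, the value functions are piecewise quadratic in $k$ variables, and no efficient way of maintaining them is known. A second-order DP is available for the $\ell_\infty$ loss \cite{DGRW}. For least squares, one uses interior point methods \cite{KKBG}, ADMM \cite{RT} or active set methods \cite{GJW}. The algorithm of Dong, Lee and Ye \cite{DLY} for convex programs of small treewidth solves one instance to high accuracy in nearly linear expected time. Solving all $n$ prefixes in this way takes quadratic time. The same obstacle arises when the location of an inflection point is unknown: the methods of \cite{Demetriou,FCHCS} pass through a linear number of related quadratic programs. Warm starts and homotopies \cite{GE,FCHCS} help in practice, but one new observation can create or destroy a linear number of knots. We know of no subquadratic worst-case bound for these tasks. This leads to the following question.

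{\it Can the ability of DP to reuse work be recovered for shape restrictions of higher order?}

We show that it can, and for arbitrary windows and arbitrary changes of the data.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is a deterministic data structure with the following properties, where $\tau=2^{\cO(\sqrt{\log n})}L^{\cO(1)}$.
\begin{itemize}
\item[{\rm(a)}] It is built in time $n\tau$. Any one of the numbers $y_i,\lambda_j,\mu_j$ can be changed in worst-case time $\tau$.
\item[{\rm(b)}] Given $a\le i\le b$, it returns $x^{[a,b]}_i$ within $\varepsilon$ in worst-case time $\tau$. The query may also name two numbers in $\{0,\ldots,U,+\infty\}$, to be added to all $\lambda_j$ and to all $\mu_j$ for that query.
\item[{\rm(c)}] For $\varepsilon$ fixed in advance, it can be extended to return $V(a,b)$, for the stored parameters, within $\varepsilon$. The construction and any $q$ operations then take total time $(n+q)\,2^{\cO(\sqrt{\log n\log L})}L^{\cO(1)}$.
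\end{itemize}
\end{theorem}

By (b), a single preprocessing of $y$ serves trend filtering for every window and every admissible tuning parameter. We also obtain the following bounds.

\begin{corollary}\label{cor:app}
Suppose that Assumption \ref{ass} holds with $U,1/\varepsilon\le n^{\cO(1)}$. Each of the following tasks takes time $n^{1+o(1)}$.
\begin{itemize}
\item[{\rm(a)}] As $y_1,\ldots,y_n$ arrive, report $x_b^{[1,b]}$ and $V(1,b)$ within $\varepsilon$ after each arrival $y_b$.
\item[{\rm(b)}] Consider least squares subject to $\Delta^kx_j\ge0$ for $j\le t$ and $\Delta^kx_j\le0$ for $j>t$. Find a location $t$ whose optimal value is within $2\varepsilon$ of the smallest one, and its fit within $\varepsilon$ in every coordinate.
\end{itemize}
\end{corollary}
\noindent Task (b) is unimodal regression for $k=1$ and convex--concave regression for $k=2$.

The dual of \eqref{eq:main} asks for a sequence of least bending energy between two obstacles. For linear spline projections, perturbations are known to decay exponentially across knots \cite{Demko}. This does not localize our problem, because a distant observation can lift the solution off an obstacle and remove all the knots near the queried position. We identify knots that cannot be removed at the current level of accuracy, and we use them to compute one coordinate from $L^{\cO(1)}$ queries that compare a polynomial with an obstacle. These queries are answered from stored common tangent polynomials. For optimal values, a rank argument shows that a small table of earlier solutions covers most of any later one.

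Several tools are borrowed. The decay estimate uses Widman's hole-filling technique \cite{Widman}. The progress argument in Section \ref{sec:refine} is modelled on Clarkson's \cite{Clarkson}. The tangent polynomials extend the bridges of Overmars and van Leeuwen \cite{OvL}, and their existence is a case of the common tangent theorem for well-separated sets \cite{BHJ}. Static emptiness queries for related ranges were studied by Sharir and Shaul \cite{SS}. The rank argument is a standard packing bound; see Alon \cite{Alon}.

Section \ref{sec:prelim} sets up the dual problem and the basic estimates. Section \ref{sec:local} gives the algorithm for one coordinate, and Section \ref{sec:ds} implements its queries. Section \ref{sec:value} treats optimal values and the applications. Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
An interval $G$ is a set of $|G|$ consecutive integers, and $G^+=G+[-k,k]$. Constants $C,c>0$, and those in $\cO(\cdot)$, depend only on $k$. A quantity is {\it moderate} if its absolute value is at most $2^{\cO(L)}$. Let $\cP$ be the space of polynomials of degree less than $2k$. A {\it stencil} is an interval $[j,j+k]$. For sequences $u,v$ put
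\[
[u,v]_G=\sum_{[j,j+k]\subseteq G}\Delta^ku_j\,\Delta^kv_j,\qquad [v]_G^2=[v,v]_G,
\]
\[
\|v\|_G^2=[v]_G^2+\sum_{r=0}^{k-1}|G|^{2r+1-2k}\max_{[j,j+r]\subseteq G}|\Delta^rv_j|^2 .
\]
If $G'\subseteq G$ and $|G'|\ge c|G|$, then $\|v\|_{G'}\le C\|v\|_G$. The discrete Leibniz rule gives
\begin{equation}\label{eq:leibniz}
[\varphi v]_G\le CK\|v\|_G\qquad\mbox{if }\ |\Delta^r\varphi|\le K|G|^{-r}\ \mbox{ for } 0\le r\le k.
\end{equation}
The {\it force} of $u$ is $f(u)_j=(-1)^k\Delta^{2k}u_{j-k}$. It vanishes for $u\in\cP$. Summation by parts gives
\begin{equation}\label{eq:parts}
[u,g]_{G^+}=\sum_{j\in G}f(u)_jg_j\qquad\mbox{if $g$ is supported in $G$}.
\end{equation}

\subsection{The dual problem}
If $b-a<k$, the fit equals the data. Otherwise let $\Omega=[a,b-k]$. The $j$-th penalty in \eqref{eq:main} is the supremum of $z_j\Delta^kx_j$ over $-\lambda_j\le z_j\le\mu_j$. Extend $z$ by zero outside $\Omega$. Minimizing over $x$ gives $x_i=y_i-(-1)^k\Delta^kz_{i-k}$, with value $\frac12\sum y_i^2-\frac12\sum x_i^2$. The dual problem maximizes this value over $z$.

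Since $z=0$ is feasible, the optimum satisfies $\sum x_i^2\le nU^2$. Summing $k$ times gives $|z_j|\le2n^{k+1}U$. We may therefore replace each infinite parameter by $2n^{k+1}U$, and we do so.

Let $Y_j=\sum_{1\le i\le j}\binom{j-i+k-1}{k-1}y_i$, so that $\Delta^kY_{i-k}=y_i$, and substitute $u=Y-(-1)^kz$. The constraints become $A_j\le u_j\le B_j$, where
\[
(A_j,B_j)=\begin{cases}(Y_j-\lambda_j,\ Y_j+\mu_j),&k\mbox{ odd},\\ (Y_j-\mu_j,\ Y_j+\lambda_j),&k\mbox{ even}.\end{cases}
\]
These {\it obstacles} are integers with $\cO(\log(nU))$ bits. A sequence $u$ on $\Omega^+$ is {\it admissible} if $u=Y$ outside $\Omega$. Its energy is $E(u)=\frac12[u]^2$, where brackets without a subscript refer to $\Omega^+$. A sequence is {\it feasible on} $S$ if it satisfies the constraints indexed by $S$. We put
\[
\viol_S(u)=\max_{j\in S}\max\{A_j-u_j,\ u_j-B_j,\ 0\}.
\]

For $S\subseteq\Omega$, let $u^S$ minimize $E$ among the admissible sequences feasible on $S$, and let $\cE(S)=E(u^S)$. By quadratic programming duality,
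\begin{equation}\label{eq:dual}
x^{[a,b]}_i=\Delta^ku^\Omega_{i-k},\qquad V(a,b)=\frac12\sum_{i=a}^by_i^2-\cE(\Omega).
\end{equation}
We call $u$ a {\it solution on} $S$ if it is feasible on $S$ and $f(u)_j(s-u_j)\ge0$ for all $j\in S$ and $A_j\le s\le B_j$. Thus a positive force implies $u_j=A_j$, and a negative force implies $u_j=B_j$. The sequence $u^S$ is a solution on $S$ and has zero force on $\Omega\setminus S$. Every admissible $u$ satisfies
\begin{equation}\label{eq:pyth}
E(u)-\cE(S)=\sum_{j\in S}f(u^S)_j(u_j-u^S_j)+\frac12[u-u^S]^2,
\end{equation}
and all terms on the right are nonnegative if $u$ is feasible on $S$.

\subsection{Four estimates}
Let $\Pi_Gv\in\cP$ be the polynomial of least degree that agrees with $v$ at the first $k$ and the last $k$ points of $G$ (at all points, if $|G|\le2k$). The remaining points of $G$ are its {\it inner points}. Define
\[
d_G(v)=\min_{q\in\cP}\,[v-q]_G .
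\]
This is a seminorm in $v$, and it is nondecreasing in $G$.

\begin{lemma}\label{lem:hermite}
Let $r=v-\Pi_Gv$. Then $[q,r]_G=0$ for $q\in\cP$, and $d_G(v)=[r]_G$. Moreover,
\[
\|r\|_G\le Cd_G(v),\qquad \max_G|r|\le C|G|^{k-1/2}d_G(v),\qquad d_G(v)\le C|G|^{k-1/2}\sum|f(v)_j|,
\]
where the sum is over the inner points. If $g$ is supported on the inner points, then $|\sum f(v)_jg_j|\le d_G(v)[g]_G$.
\end{lemma}
\begin{proof}
By \eqref{eq:parts}, $\cP$ is orthogonal to every sequence supported on the inner points, and $r$ is such a sequence. This gives the first two claims. It also gives the last one, since $\sum f(v)_jg_j=[r,g]_G$. The differences of $r$ of order less than $k$ vanish at the left end of $G$. Repeated summation and the Cauchy--Schwarz inequality therefore bound $\|r\|_G$ and $\max|r|$. Finally, $[r]_G^2=\sum f(v)_jr_j\le\max|r|\sum|f(v)_j|$.\qed
\end{proof}

An interval $Z$ is a {\it $t$-zero} of $v$ if $\min_Zv\le t$ and $\max_Zv\ge-t$.

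\begin{lemma}\label{lem:poincare}
Let $h\ge1$ and $t=\theta h^{k-1/2}$. If $G$ contains $2^k$ $t$-zeros of $v$ at mutual distance at least $h$, then $\|v\|_G\le C([v]_G+\theta)$.
\end{lemma}
\begin{proof}
Let $Z_1$ precede $Z_2$. Choose $i\in Z_1$ and $j\in Z_2$ with $v_i\ge-t$ and $v_j\le t$. The average of $\Delta v$ on $[i,j-1]$ is at most $2t/h$. By symmetry, another such average is at least $-2t/h$. Hence $[\min Z_1,\max Z_2-1]$ is a $(2t/h)$-zero of $\Delta v$. Pairing consecutive zeros repeatedly, we find a $(2^rt/h^r)$-zero of $\Delta^rv$ for each $r<k$. Within $G$, this gives
\[
\max|\Delta^rv|\le2^rt/h^r+\sum|\Delta^{r+1}v|.
\]
Since $h\le|G|$, downward induction on $r$ yields $\max|\Delta^rv|\le C|G|^{k-r-1/2}([v]_G+\theta)$.\qed
\end{proof}

For nonnegative weights $\alpha_j$, we write $\alpha(Z)=\sum_{j\in Z}\alpha_j$.

\begin{lemma}\label{lem:decay}
Let $v$ be defined on $G^+$, let $\alpha\ge0$ on $G$, and let $\theta\ge0$. Suppose that every $[0,1]$-valued $\varphi$ supported in $G$ satisfies
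\begin{equation}\label{eq:H}
[v,\varphi v]_{G^+}-\tfrac12[\varphi v]_{G^+}^2+\sum_j\varphi_j\alpha_j\le\theta^2 .
\end{equation}
For an interval $M\subseteq G$, put $Q(M)=[v]_{M^+}^2+\alpha(M)$.
\begin{itemize}
\item[{\rm(a)}] If $G_-,M,G_+$ are adjacent intervals in $G$, in this order, and $|G_\pm|\ge4k$, then $Q(M)\le C(\theta^2+\|v\|_{G_-}^2+\|v\|_{G_+}^2)$.
\item[{\rm(b)}] Suppose that, on each side of $M$, the interval $G$ contains $s$ intervals $Z$ at mutual distance at least $h\ge1$, each a $t_Z$-zero of $v$ with $t_Z^2=\cO\big(h^{2k-1}(\theta^2+\alpha(Z))\big)$. Then $Q(M)\le C(2^{-cs}Q(G)+\theta^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\varphi=1$ on $M^+$. Let $\varphi=0$ on the $k$ points of $G_\pm$ farthest from $M$, and beyond them. Interpolate by sampling a rescaled smooth step, so that $|\Delta^r\varphi|\le C|G_\pm|^{-r}$ on $G_\pm$. On a stencil contained in neither $G_-$ nor $G_+$, the function $\varphi$ is identically $0$ or identically $1$. It is $1$ on all stencils in $M^+$. By \eqref{eq:leibniz}, the left side of \eqref{eq:H} is thus at least $\frac12Q(M)-C\|v\|_{G_-}^2-C\|v\|_{G_+}^2$.

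(b) Choose intervals $M=M_0\subset M_1\subset\cdots\subseteq G$ such that each of the two components of $M_{l+1}\setminus M_l$ contains $2^k+4k$ of the zeros. There is room for $\lfloor s/(2^k+4k)\rfloor$ steps. Part (a) and Lemma \ref{lem:poincare} give
\[
Q(M_l)\le C\big(\theta^2+Q(M_{l+1})-Q(M_l)\big).
\]
Hence $Q(M_l)\le\frac{C}{C+1}(Q(M_{l+1})+\theta^2)$, and we iterate.\qed
\end{proof}

An interval is {\it blocked} if no polynomial in $\cP$ is feasible on it. The next lemma supplies the zeros needed in Lemma \ref{lem:decay}(b).

\begin{lemma}\label{lem:pin}
Let $u$ be a solution on $Z$ and let $u'$ be feasible on $Z$. Put $w=u'-u$ and $\alpha_j=f(u)_jw_j\ge0$. Suppose that $Z$ is blocked, or that $d_Z(u)\ge e$ and $\alpha(Z)\le e^2$ for some $e>0$. Then $Z$ is a $t$-zero of $w$ with $t^2\le C|Z|^{2k-1}\alpha(Z)$.
\end{lemma}
\begin{proof}
If $Z$ is a $0$-zero, there is nothing to prove. Otherwise assume, by symmetry, that $t=\min_Zw>0$. With $F=\sum_Z|f(u)_j|$ we have $tF\le\alpha(Z)$. It suffices to show that $t\le C|Z|^{2k-1}F$.

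By Lemma \ref{lem:hermite}, $\sigma=\max_Z|u-\Pi_Zu|\le C|Z|^{2k-1}F$. If $2\sigma\le t$, then $\Pi_Zu+\sigma$ lies between $u$ and $u'$ and is feasible on $Z$. So $t<2\sigma$ when $Z$ is blocked. In the other case, Lemma \ref{lem:hermite} gives $e^2\le C|Z|^{2k-1}F^2$, and $t\le e^2/F$.\qed
\end{proof}

\subsection{Computational tools}
\label{sec:tools}
We use three standard deterministic algorithms for rational input.
\begin{itemize}
\item[(T1)] A convex quadratic program can be solved exactly, with multipliers, in polynomial time \cite{KTK}.
\item[(T2)] Given a separation oracle for a polyhedron, one can find a point in it or decide that it is empty. The time is polynomial in the dimension and in a bound on the encoding length of each defining inequality \cite[Theorem 6.4.1]{GLS}.
\item[(T3)] Given a value oracle for a convex function, one can find a point of a given box whose value is within $\delta$ of the minimum over the box. The time is polynomial in the encoding length of the box, in $\log(1/\delta)$, and in the logarithm of a Lipschitz bound near the box \cite[Theorem 4.3.13]{GLS}.
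\end{itemize}

Long sequences are represented as splines. Given some nodes in $\Omega$, add the $k-1$ successors of each node and the points of $\Omega^+\setminus\Omega$. No stencil then meets two different gaps between nodes. By Lemma \ref{lem:hermite}, the sequence $u$ of least energy with given nodal values equals $\Pi_{G^+}u$ on each gap $G$. Its energy is a quadratic form in the nodal values, with coefficients given by power sums. The extrema of a polynomial in $\cP$ over an interval can be found by bisection on its successive differences. Thus $u^R$ can be computed in time polynomial in $|R|$ and $L$. For a spline, we can compute $d_G^2$ and $\|\cdot\|_G^2$, and recognize $t$-zeros, in time polynomial in its description and $L$.

\section{A local algorithm for solving (\ref{eq:main})}
\label{sec:local}
A {\it range query} specifies $q\in\cP$ and an interval $G$. It returns the maxima of $A_j-q(j)$ and of $q(j)-B_j$ over $G$, with indices attaining them.

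\begin{theorem}\label{thm:local}
Under Assumption \ref{ass}, given $i\in\Omega$ and the $2k$ boundary values, one can compute $u^\Omega_i$ within $\varepsilon$ using $L^{\cO(1)}$ range queries and $L^{\cO(1)}$ additional time.
\end{theorem}

The algorithm keeps an interval $J\ni i$, a small set $R\subseteq\Omega$ and a number $e$ such that
\begin{equation}\label{eq:inv}
\cE(J\cup R)-\cE(R)\le e^2 .
\end{equation}
The sequence $u^{J\cup R}$ is never computed, but its value at $i$ stays very close to $u^\Omega_i$. The ``shrink'' step reduces $J$ until it can be covered by a few simple pieces. The ``refine'' step then adds points of $J$ to $R$ until \eqref{eq:inv} holds with $e/2$.

\begin{algorithm}[H]
\caption{Computing one coordinate of the dual solution}
\label{alg:local}
\begin{algorithmic}[1]
\State $J=\Omega$, $R=\emptyset$, $e=nU$
\While{$e>\varepsilon/(Cn^k)$}
\State $(J,R,\mbox{base cells})=\mbox{\bf shrink}(J,R,e)$
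\State $R=\mbox{\bf refine}(R,\mbox{base cells},e)$
\State $e=e/2$
\EndWhile
\State {\bf Return} $u^R_i$
\end{algorithmic}
\end{algorithm}

A {\it cell} is an interval $I=[lh+1,(l+1)h]$ whose length $h=h_I$ is a power of $4$. A cell with $h>1$ has four children. Put $I^*=I+[-(k+2)h,(k+2)h]$. If $I\subseteq I_1$, then $I^*\subseteq I_1^*$. To {\it thin} a family of cells of equal length $h$ means to keep every $(2k+6)$-th one. The remaining intervals $I^*$ are then at mutual distance at least $h$.

\subsection{The ``shrink'' step}
Let $R_0$ be the set $R$ at the start of the step, and compute $\bar u=u^{R_0}$. A cell $I$ is {\it rough} if $I^*\subseteq J$ and either $I^*$ is blocked or $d_{I^*}(\bar u)>3e$. This can be tested with (T2) and range queries. A cell is {\it open} if it meets $J$ and is rough or has $I^*\not\subseteq J$. The parent of an open cell is open.

Fix $s=K_0L$ for a large constant $K_0$. Starting from the smallest cell containing $[1,n]$, list the open cells level by level. Suppose that some level has more than $s$ rough cells with $I^*$ entirely to the right of $i$. Then {\it cut} $J$ at the right end of the $s$-th of these intervals $I^*$, counted from $i$, and restart the listing. Treat the left side symmetrically.

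Each level causes at most one cut on each side. A level that causes no cut has $\cO(L)$ open cells. Hence the procedure tests $L^{\cO(1)}$ cells.

When the listing is complete, add the open singletons to $R$. This does not change $J\cup R$. The {\it base cells} are the cells that meet $J$, are not open, and have an open parent. There are $\cO(L^2)$ of them, and together with the open singletons they partition $J$. Each base cell $I_0$ satisfies $I_0^*\subseteq J$ and $d_{I_0^*}(\bar u)\le3e$. It also comes with a polynomial $p_{I_0}\in\cP$ feasible on $I_0^*$. By Lagrange interpolation, this polynomial is moderate on $\Omega^+$.

\begin{proposition}\label{prop:shrink}
The ``shrink'' step preserves \eqref{eq:inv}. Each cut changes $u^{J\cup R}_i$ by at most $Cn^k2^{-cs}e$.
\end{proposition}
\begin{proof}
The first claim holds because $\cE$ is monotone. Consider a cut that moves the right end of $J$ to $r$. Let $u'$ and $u$ be the sequence $u^{J\cup R}$ before and after the cut. Put $w=u'-u$, and $\alpha_j=f(u)_jw_j$ for $j\in\Omega$. By \eqref{eq:pyth} and \eqref{eq:inv},
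\[
\alpha\ge0,\qquad\alpha(\Omega)+\tfrac12[w]^2\le e^2,\qquad[u-\bar u]\le2e .
\]
For each of the $s$ retained rough cells, $I^*$ is therefore blocked or satisfies $d_{I^*}(u)\ge e$. So Lemma \ref{lem:pin} applies to it.

Extend $w$ and $\alpha$ by zero to the left, and let $G$ be a long interval ending at $r$. The two problems have the same constraints at all $j\le r$, so $f(u')_jw_j\le0$ for these $j\in\Omega$. By \eqref{eq:parts}, condition \eqref{eq:H} holds for $w$ with $\theta=0$. Take $M=[a-k,i]$. The thinned rough cells give zeros to the right of $M$, and the extension gives as many as we wish to its left. Lemma \ref{lem:decay}(b) yields $[w]_{M^+}\le C2^{-cs}e$. Since $w$ vanishes at the first $k$ points of $M$, summation bounds $|w_i|$.\qed
\end{proof}

\subsection{The ``refine'' step}
\label{sec:refine}
Write $u^\circ=u^{J\cup R}$ and $f^\circ=f(u^\circ)$. Let $\cB$ be the set of admissible $u$ that are feasible on $R$ and satisfy $E(u)\le\cE(R_0)+2e^2$. Its elements are moderate, and $u^\circ\in\cB$. A {\it subcell} is a cell contained in a base cell $I_0$; when discussing it, we write $p$ for $p_{I_0}$. By \eqref{eq:pyth}, $[u-\bar u]\le2e$ on $\cB$. Hence
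\begin{equation}\label{eq:dev}
d_{I^*}(u)\le5e\qquad\mbox{for every subcell $I$ and every }u\in\cB .
\end{equation}

If the forces $f^\circ$ were small, it would suffice to satisfy the constraints approximately. But \eqref{eq:dev} allows large forces of opposite signs that nearly cancel. Call a subcell $I$ of length $h$ {\it heavy} if
\[
\sum_{j\in I+[-h,h]}|f^\circ_j|>K_1e\,h^{1/2-k}.
\]
The algorithm does not know the heavy cells, but there are few of them.

\begin{lemma}\label{lem:heavy}
For a large enough constant $K_1$, no singleton is heavy, and there are $\cO(L^4)$ heavy subcells.
\end{lemma}
\begin{proof}
We use the last claim of Lemma \ref{lem:hermite} on $I^*$, together with \eqref{eq:dev}. Taking unit vectors for $g$ handles singletons. Next, let $g\ge0$ be a smooth bump that equals $1$ on $I+[-h,h]$ and is supported in $I+[-2h,2h]$. Then $[g]_{I^*}\le Ch^{1/2-k}$. So if $I$ is heavy, $f^\circ$ takes both signs on $I^*$. In that case $u^\circ$ touches both obstacles in $I^*$, and $I^*$ is a $0$-zero of $v=u^\circ-p$.

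On $G=I_0^*$ we have $f(v)_jv_j\le0$, so \eqref{eq:H} holds with $\alpha=0$ and $\theta=0$. Also, $Q(G)$ is moderate. Suppose that $I_0$ contains more than $CL$ heavy cells of one length. Thin them, and let $I$ be the middle one. Lemma \ref{lem:decay}(b) with $M=I^*$ shows that the forces on $I^*$ are at most $2^{-C'L}$, where $C'$ is as large as we wish if $C$ is large. Since $1/e$ is moderate, $I$ is not heavy, a contradiction. There are $\cO(L)$ lengths and $\cO(L^2)$ base cells.\qed
\end{proof}

Let ${\cal H}$ consist of the base cells and the children of heavy cells. Fix a known bound $N=\cO(L^4)$ on $|{\cal H}|$, and put
\[
\theta=\frac{e}{K_3N^{k+1}},\qquad t_I=\theta h_I^{k-1/2},
\]
where the constant $K_3\ge1$ will be chosen last. For a family $\cC$ of subcells, define
\[
\Psi(u)=E(u)+\sum_{I\in\cC}\frac{2e^2}{t_I}\viol_{I^*}(u).
\]
All minima below are over admissible sequences feasible on $R$. Note that $\min\Psi\le E(u^\circ)\le\cE(R_0)+e^2$.

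\begin{lemma}\label{lem:model}
With time and range queries polynomial in $|R|$, $|\cC|$ and $L$, one can compute a spline $\hat u\in\cB$ and a set $X\subseteq J$ such that
\[
\Psi(\hat u)\le\min\Psi+\theta^2,\qquad\viol_{I^*}(\hat u)\le t_I\quad(I\in\cC),\qquad\cE(R\cup X)\ge\min\Psi-\theta^2 .
\]
The size of $X$ is at most $(|\cC|L)^{\cO(1)}$, regardless of $|R|$.
\end{lemma}
\begin{proof}
Split each $I^*$, $I\in\cC$, into $\cO(T)$ intervals $G$ of length at most $\max\{1,h_I/T\}$. Let $\Phi$ be obtained from $\Psi$ by replacing $\viol_{I^*}(u)$ with $\max_G\viol_G(\Pi_Gu)$. By Lemma \ref{lem:hermite} and \eqref{eq:dev}, every $u\in\cB$ satisfies
\begin{equation}\label{eq:interp}
\sum_{I\in\cC}\frac{2e^2}{t_I}\max_G\max_{j\in G}|u_j-\Pi_Gu(j)|\le\frac{C|\cC|e^3}{\theta\sqrt T}\le\frac{\theta^2}4
\end{equation}
for a suitable $T=(|\cC|L)^{\cO(1)}$. Thus $|\Phi-\Psi|\le\theta^2/4$ on $\cB$.

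The penalty of a cell in $\Phi$ is a maximum of affine functions of $\cO(T)$ values of $u$. It can be evaluated by range queries. As in Section \ref{sec:tools}, we restrict $\Phi$ to splines whose nodes are these positions and $R$, with nodal values in a moderate box. Using (T3), find $\hat u$ with $\Phi(\hat u)\le\min\Phi+\theta^2/2$. Comparison with $u^\circ$ shows that $\hat u$ and the minimizer of $\Psi$ lie in $\cB$. This proves the first inequality. The penalty part of $\Psi(\hat u)$ is at most $E(u^\circ)+\theta^2-\cE(R_0)\le2e^2$, which proves the second.

Now keep, in each penalty, only the zero function and the maximizing affine functions found during this computation, including an evaluation at $\hat u$. Call the result $\Phi'$. Algorithm (T3) would run identically on $\Phi'$, so
\[
\min\Phi'\ge\Phi(\hat u)-\theta^2/2\ge\min\Psi-3\theta^2/4 .
\]
Minimize $\Phi'$ exactly by (T1). The optimality condition uses one subgradient of each penalty. By Carath\'eodory's theorem, this subgradient is a convex combination of the gradients of $\cO(T)$ active affine functions, which can be found by linear algebra. Keeping only these functions does not change the minimum. Let $X$ be the set of their constraint indices. The sequence $u^{R\cup X}$ lies in $\cB$ and is feasible on $X$. By \eqref{eq:interp}, its remaining penalties total at most $\theta^2/4$. Hence $\min\Phi'\le\cE(R\cup X)+\theta^2/4$.\qed
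\end{proof}

Call a subcell $I$ {\it clear} for $\hat u$ if $\|\hat u-p\|_{I^*}\le K_2\theta$, or if $I^*$ is not a $t_I$-zero of $\hat u-p$. Starting from the base cells, repeatedly split the cells that are neither clear nor singletons. Let $\cT(\hat u)$ be the family of all cells encountered.

\begin{lemma}\label{lem:clear}
For a large enough constant $K_2$, independent of $K_3$, the spline of Lemma \ref{lem:model} satisfies $|\cT(\hat u)|=\cO(L^4)$.
\end{lemma}
\begin{proof}
Fix a base cell $I_0$, and let $v=\hat u-p$ and $G=I_0^*$. If $\varphi$ is $[0,1]$-valued and supported in $G$, then $\hat u-\varphi v$ violates no constraint more than $\hat u$ does. Therefore $E(\hat u)\le E(\hat u-\varphi v)+\theta^2$. Since $[p,\varphi v]=0$, this is \eqref{eq:H} with $\alpha=0$.

Suppose that more than $CL$ encountered cells of one length in $I_0$ are not clear. For each of them, $I^*$ is a $t_I$-zero of $v$. Thin them. Let $M$ be the smallest interval containing the $2^{k+1}+1$ central zeros, and let $I$ be the central cell. Both $Q(G)$ and $1/\theta$ are moderate. For large $C$, Lemma \ref{lem:decay}(b) thus gives $[v]_M\le C_1\theta$, where $C_1$ does not depend on $K_2$ or $K_3$.

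Let $M_1$ be the largest interval of the form $I+[-\rho,\rho]$ in $M$. It contains $I^*$ and at least $2^k$ of the zeros, so $\|v\|_{M_1}=\cO(\theta)$ by Lemma \ref{lem:poincare}. Let $I_1$ be the largest cell with $I\subseteq I_1\subseteq I_0$ and $I_1^*\subseteq M_1$. Either $I_1=I_0$, or maximality gives $\rho<4(k+3)h_{I_1}$. In both cases $|I_1^*|\ge c|M_1|$. Hence $\|v\|_{I_1^*}\le K_2\theta$ for a suitable $K_2$, and $I_1$ is clear. This is impossible, since $I$ was encountered and is not clear. Summing over lengths and base cells finishes the proof.\qed
\end{proof}

\begin{algorithm}[H]
\caption{The ``refine'' step in Algorithm \ref{alg:local}}
\label{alg:refine}
\begin{algorithmic}[1]
\State $\cC=\mbox{the base cells}$
\For{$N+1$ rounds}
\State Compute $\hat u$ and $X$ for the current $\cC$ by Lemma \ref{lem:model}
\State $\cC=\cC\cup\cT(\hat u)$
\EndFor
\State {\bf Return} $R\cup X$, with $X$ from the last round
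\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:refine}
For a large enough $K_3$, the output of Algorithm \ref{alg:refine} satisfies $E(u^\circ)-\cE(R\cup X)\le e^2/4$.
\end{proposition}
\begin{proof}
In a given round, start from the base cells and split a cell whenever it is heavy and not clear. The terminal cells $I_1,\ldots,I_\nu$ cover the base cells and belong to ${\cal H}\cap\cT(\hat u)$. If one of them is not yet in $\cC$, the round adds a new member of ${\cal H}$ to $\cC$. This happens at most $N$ times. So in some round all terminal cells are already in $\cC$. Fix such a round.

Order its terminal cells by nonincreasing length $h_l$. Let $\psi_l$ be a $[0,1]$-valued bump that equals $1$ on $I_l$, is supported in $I_l+[-h_l,h_l]$, and has $|\Delta^r\psi_l|\le Ch_l^{-r}$ for $r\le k$. Put $\varphi_l=\psi_l\prod_{l'<l}(1-\psi_{l'})$. Then $|\Delta^r\varphi_l|\le CN^kh_l^{-r}$. The function $1-\sum_l\varphi_l$ is nonnegative and vanishes on $J\setminus R$. Since $\hat u$ is feasible on $R$, identity \eqref{eq:pyth} gives
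\[
E(\hat u)-E(u^\circ)\ge\sum_{l=1}^\nu D_l,\qquad D_l=\sum_jf^\circ_j\,\varphi_l(j)\,(\hat u_j-u^\circ_j).
\]

If $I=I_l$ is not heavy, then $\viol_{I^*}(\hat u)\le t_I$ yields $D_l\ge-K_1e\theta$.

Otherwise $I$ is clear. We claim that some $\tilde u$ is feasible on $I^*$ and has $\|\hat u-\tilde u\|_{I^*}\le C\theta$. If $\|\hat u-p\|_{I^*}\le K_2\theta$, take $\tilde u=p$. If $\hat u-p>t_I$ on $I^*$, take $\tilde u=\hat u-t_I$, which lies between $p$ and $B$. If $\hat u-p<-t_I$ on $I^*$, take $\tilde u=\hat u+t_I$. Now $f^\circ_j(\tilde u_j-u^\circ_j)\ge0$ on $I^*$. By Lemma \ref{lem:hermite}, \eqref{eq:dev} and \eqref{eq:leibniz},
\[
D_l\ge\sum_jf^\circ_j\,\varphi_l(j)\,(\hat u_j-\tilde u_j)\ge-5e\,[\varphi_l(\hat u-\tilde u)]_{I^*}\ge-CN^ke\theta .
\]

In this round, therefore,
\[
\min\Psi\ge E(\hat u)-\theta^2\ge E(u^\circ)-CN^{k+1}e\theta-\theta^2 .
\]
Later rounds can only increase $\min\Psi$. By Lemma \ref{lem:model}, the final gap is at most $CN^{k+1}e\theta+2\theta^2$. This is at most $e^2/4$ for large $K_3$.\qed
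\end{proof}

\noindent{\it Proof of Theorem \ref{thm:local}.}
Invariant \eqref{eq:inv} holds initially, because $\cE(\Omega)\le nU^2/2$. Propositions \ref{prop:shrink} and \ref{prop:refine} maintain it. There are $\cO(L)$ iterations and $\cO(L^2)$ cuts. For large $K_0$, the cuts change $u_i^{J\cup R}$ by at most $\varepsilon/2$ in total. On termination, \eqref{eq:pyth} gives $[u^{J\cup R}-u^R]\le2e$. With a suitable constant in the stopping rule, summation then gives $|u^{J\cup R}_i-u^R_i|\le\varepsilon/2$.

By Lemma \ref{lem:clear}, $|\cC|=\cO(L^8)$ at all times. Each iteration adds $L^{\cO(1)}$ points to $R$, regardless of the current size of $R$. Only $e$ and sets of indices pass from one iteration to the next. Hence all subproblems have encoding length $L^{\cO(1)}$.\qed

\section{Implementation of the range queries}
\label{sec:ds}
We treat the obstacle $A$; the same construction applies to $-B$. Let $d=2k$. A {\it bridge} for disjoint intervals $G_1,\ldots,G_d\subseteq[1,n]$ is a choice of one point in each interval such that the polynomial in $\cP$ interpolating $A$ at these points is at least $A$ on all $d$ intervals.

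\begin{lemma}\label{lem:bridge}
A bridge exists. It can be found with $L^{\cO(1)}$ time and range queries on $G_1,\ldots,G_d$.
\end{lemma}
\begin{proof}
Say that $q$ {\it supports} $G$ if $\max_G(A-q)=0$. If $q$ and $q'$ both support $G$, then $q-q'$ has a root in the real convex hull of $G$. We prove the following by induction on $r=0,\ldots,d$. Prescribe a real value at one point of each of $G_{r+1},\ldots,G_d$. Then a unique $q\in\cP$ takes these values and supports $G_1,\ldots,G_r$. If the values are rationals with $\beta\ge L$ bits, then $q$ can be found at cost $\beta^{\cO(1)}$.

Uniqueness follows by counting roots, and the case $r=0$ is interpolation. For $r\ge1$, fix $g\in G_r$. Let $q_\sigma$ be the polynomial for $r-1$ with the additional value $\sigma$ at $g$. Counting roots again gives
\[
q_{\sigma'}(j)-q_\sigma(j)=(\sigma'-\sigma)\prod_{l\ne r}\frac{j-\xi_l}{g-\xi_l},
\]
with $\xi_l$ in the hull of $G_l$. For $j\in G_r$, each factor lies between $1/n$ and $n$. So $q_\sigma(j)$ is a continuous increasing bijection of the real line as a function of $\sigma$. It equals $A_j$ at a unique value $\sigma_j$. The required polynomial is $q_{\sigma^*}$, where $\sigma^*=\max_j\sigma_j$.

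Each $q_{\sigma_j}$ interpolates $d$ prescribed or obstacle values at distinct integers. Thus $\sigma_j$ is a rational with $\cO(\beta)$ bits. One recursive call and one range query decide whether $\sigma<\sigma^*$. After $\cO(\beta)$ bisection steps we have $\sigma<\sigma^*$ with no $\sigma_j$ strictly between them. The range query for $q_\sigma$ then returns an index $j$ with $\sigma_j=\sigma^*$. A final recursive call, with the value $A_j$ at $j$, gives $q_{\sigma^*}$. The recursion has constant depth, and the case $r=d$ proves the lemma.\qed
\end{proof}

For an integer $m\ge2$, a {\it block} is an interval $[lm^r+1,(l+1)m^r]\subseteq[1,n]$. If $r\ge1$, it has $m$ children. There are at most $2n$ blocks, on $H=\cO(1+\log n/\log m)$ levels. Every interval in $[1,n]$ is a disjoint union of $\cO(mH)$ blocks.

\begin{proposition}\label{prop:ds}
Under Assumption \ref{ass}, after preprocessing time $n\tau$, updates and range queries with $L^{\cO(1)}$-bit coefficients take worst-case time $\tau$.
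\end{proposition}
\begin{proof}
Keep partial sums of $i^ry_i$, $r<k$, in a balanced tree. Any $Y_j$, $A_j$ or $B_j$ is then available in time $L^{\cO(1)}$. For every block and every set of $d$ of its children, store the $d$ indices of a bridge.

To maximize $A-q$ over a block, keep a list of candidate children and the largest value $t$ seen so far, with its index. While at least $d$ candidates remain, choose $d$ of them. Evaluate $A-q$ at their bridge points and update $t$. Let $\tilde q$ interpolate $A$ at these points. The polynomial $q+t-\tilde q$ is nonnegative at all $d$ points. It cannot also take a negative value in each of the $d$ children, since it would then be nonzero and have $d$ roots. So on one child we have $A-q\le\tilde q-q\le t$. Find such a child and discard it. Finally, recurse into the fewer than $d$ remaining children. A range query thus costs $m^2d^HL^{\cO(1)}$.

Changing $y_i$ adds a polynomial of degree less than $k$ to $A_j$ for $j\ge i$. Changing a parameter alters at most one entry. Adding a polynomial in $\cP$ to all entries of a block leaves its bridges valid. Hence only the blocks containing the updated index need attention. We recompute their bridges from the bottom up by Lemma \ref{lem:bridge}, at cost $m^{d+2}d^HL^{\cO(1)}$. Preprocessing does this for all blocks. Take $m=2^{\lceil\sqrt{\log_2n}\rceil}$.\qed
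\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}{\rm(a)} and {\rm(b)}.}
The obstacles do not depend on the window. By \eqref{eq:dual}, one fitted value needs $k+1$ values of $u^\Omega$ within $2^{-k}\varepsilon$. Apply Theorem \ref{thm:local} and Proposition \ref{prop:ds}. Adding constants to all $\lambda_j$ and all $\mu_j$ shifts each obstacle by a constant, which can be absorbed into the query polynomial.\qed

\section{Optimal values and applications}
\label{sec:value}
We also keep partial sums of $y_i^2$. By \eqref{eq:dual}, it then suffices to approximate
\[
S_G(u)=\sum_{j\in G}(\Delta^ku_j)^2,\qquad u=u^\Omega,
\]
for $\cO(mH)$ blocks $G\subseteq\Omega$, together with the first $k$ terms of $[u]^2$. In this section, blocks are defined with $m=\min\{n,2^{\lceil\sqrt{\log_2n\log_2L}\rceil}\}$.

Let $\delta=2^{-K_4L}$ for a large constant $K_4$. The {\it signature} of $u$ on a block $F$ is the list of the $2k$ values of $u-Y$ on $F^+\setminus F$. Theorem \ref{thm:local} computes it within $\delta$. From this approximation we get a polynomial $\tilde q$ that is within $\eta$ of $\Pi_{F^+}u$ on $F^+$, for a known $\eta=n^{\cO(1)}\delta\ge\delta$.

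Each block $G$ has a table, which is erased whenever an update occurs at an index in $G^+$. Other updates change $Y$ and both obstacles on $G^+$ by a common polynomial of degree less than $k$. Adding this polynomial to an earlier solution changes neither its signatures nor its $k$-th differences. We may therefore regard all solutions seen by $G$ between two erasures as solutions on $G$ for the same obstacles.

\begin{algorithm}[H]
\caption{$\mbox{\bf energy}(G)$: approximating $S_G(u)$}
\label{alg:energy}
\begin{algorithmic}[1]
\State If $|G|=1$, compute $S_G(u)$ from $k+1$ coordinates of $u$ and return
\For{each child $F$ of $G$}
\State Compute the signature of $u$ on $F$ within $\delta$, and the polynomial $\tilde q$
\If{the table of $G$ has a signature for $F$ within $3\delta$ of it in each entry}
\State Use the value recorded with that signature
\ElsIf{$\viol_F(\tilde q)\le2\eta$}
\State Use $S_F(\tilde q)$
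\Else
\State Use $\mbox{\bf energy}(F)$
\EndIf
\EndFor
\State If more than $K_5L^3$ children needed recursion, record the signatures and values of all children in the table of $G$
\State {\bf Return} the sum of the values used, each rounded to a multiple of $\delta$
\end{algorithmic}
\end{algorithm}

Both shortcuts are accurate. First, let $w$ be the difference of two solutions on $F$, and let $\chi$ be the indicator of $F$. Then $[w,\chi w]_{F^+}\le0$ by \eqref{eq:parts}, so $[w]_{F^+}\le[(1-\chi)w]_{F^+}$. If the signatures match, this is at most $C\delta$.

Second, let $q=\Pi_{F^+}u$. If the violation test succeeds, clipping $q$ to the obstacles on $F$ changes it by at most $3\eta$. Since $u$ has the least energy for its boundary values, the orthogonality in Lemma \ref{lem:hermite} gives $[u-q]_{F^+}\le C\sqrt n\,\eta$. Thus each shortcut adds an error of at most $(nU)^{\cO(1)}\delta$.

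If the test fails, then $\max_F|u-q|\ge\delta$. By Lemma \ref{lem:hermite}, every child $F$ that needs recursion satisfies
\begin{equation}\label{eq:new}
d_{F^+}(u)\ge c\,n^{-k}\delta,\qquad\mbox{and $u$ touches an obstacle in $F$}.
\end{equation}
A call that writes to the table is {\it expensive}.

\begin{lemma}\label{lem:table}
For a large enough constant $K_5$, a block receives $\cO(L)\,m^{\cO(1)}$ expensive calls between two erasures. The exponent of $m$ does not depend on $K_4$.
\end{lemma}
\begin{proof}
We assign a type to each expensive call on $G$, and then bound the number of calls of one type.

{\it Types.} Among the children that need recursion, at least half contain a contact with the same obstacle. Keep a constant fraction of these, separated from each other and from the ends of $G$ by at least $2k$ children. Divide them into consecutive groups of $2k$. For each group, let $\Gamma$ be the smallest interval containing the sets $F^+$ of its members. These intervals are disjoint, lie in $G$, and have at least $4k$ points.

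By \eqref{eq:new}, both $d_\Gamma(u)$ and its inverse are moderate. So there are powers of two $e$ and $\ell$ such that at least $cK_5L$ groups satisfy
\[
e\le d_\Gamma(u)<2e,\qquad\ell\le|\Gamma|<2\ell .
\]
Keep only these groups, and let $\Gamma_-$ and $\Gamma_+$ be the first and the last. The {\it type} consists of $e$, the obstacle, and the $4k$ children that define $\Gamma_\pm$. There are $\cO(Lm^{4k})$ types.

Fix a type, and let $M$ be the interval between $\Gamma_-$ and $\Gamma_+$. For two calls of this type, with solutions $u$ and $u'$, put $w=u'-u$ and $\alpha_j=-f(w)_jw_j$. On $G$ we have $\alpha_j\ge f(u)_jw_j\ge0$, and \eqref{eq:H} holds with $\theta=0$. Define
\[
W(u,u')=[w]_{M^+}^2+\alpha(M).
\]

{\it An upper bound on $W$.} Let $\Gamma=\Gamma_\pm$. Each of its $2k$ defining children is a $0$-zero of $w$, because $u$ and $u'$ touch the same obstacle there. Write $w=q+r$ with $q=\Pi_\Gamma w$. Since $d_\Gamma(w)\le4e$, Lemma \ref{lem:hermite} gives $\|r\|_\Gamma\le Ce$. Hence $|q|\le C|\Gamma|^{k-1/2}e$ at $2k$ real points at mutual distance at least $|\Gamma|/m$. Lagrange interpolation gives $\|q\|_\Gamma\le Cm^{2k-1}e$. By Lemma \ref{lem:decay}(a), $W(u,u')\le\Lambda e^2$, where $\Lambda=Cm^{4k-2}$.

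{\it A lower bound on $W$.} Suppose that two distinct calls have $W(u,u')\le e^2$, and let $u$ belong to the later one. Lemma \ref{lem:pin} applies to each of its groups inside $M$. Keeping every second group gives zeros of $w$ at mutual distance at least $\ell$. Let $M_0$ be the smallest interval containing the $2^k$ central ones. Lemma \ref{lem:decay}(b), applied within $M$, gives
\[
[w]_{M_0^+}^2+\alpha(M_0)\le C2^{-cK_5L}e^2 .
\]
For large $K_5$, Lemma \ref{lem:poincare} then gives $|w|\le\delta$ on $M_0$. But $M_0$ contains $F^+$ for a child $F$ that needed recursion in the later call. The earlier call recorded a signature for $F$, and it is within $3\delta$ of the one computed later. This is a contradiction. Hence $W(u,u')>e^2$.

{\it Rank.} Let $\chi$ be the indicator of $M$. By \eqref{eq:parts}, $W(u,u')=[w,(1-\chi)w]_{M^+}$. Only stencils that cross an end of $M$ contribute. So $W$ is a fixed quadratic form in at most $4k$ coordinates of $u'-u$. The matrix with entries $W(u,u')$, indexed by the calls of this type, therefore has rank at most $4k+2$. Its diagonal is zero, and its other entries lie in $(e^2,\Lambda e^2]$. Its rows thus have maximum norm at most $\Lambda e^2$ and mutual distance greater than $e^2$. Comparing volumes of balls in the row space shows that there are at most $(2\Lambda+1)^{4k+2}$ rows.\qed
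\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}{\rm(c)}.}
Let $P=\cO(L)m^{\cO(1)}$ be the bound in Lemma \ref{lem:table}. A value taken from a table descends, through at most $P$ matches, from a recursive or polynomial estimate. By induction on the level, the total error of a value query is at most $(P+1)(nU)^{\cO(1)}\delta$. The bound $P$ grows only linearly with $K_4$, so this error is at most $\varepsilon$ for large $K_4$.

Apart from recursion, a call costs $m^{\cO(1)}\tau$. An update erases $\cO(H)$ tables. During $q$ operations there are therefore $\cO((n+qH)P)$ expensive calls, each making at most $m$ recursive calls. The queries make $\cO(qmH)$ initial calls. A call that is not expensive makes $\cO(L^3)$ recursive calls, and the depth is at most $H$. The total time is $(n+q)\,m^{\cO(1)}L^{\cO(H)}\tau$, which is the stated bound for our choice of $m$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor:app}.}
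For (a), start from $y=0$, and make one update and two queries per arrival. For (b), location $t$ corresponds to $(\lambda_j,\mu_j)=(+\infty,0)$ for $j\le t$ and $(0,+\infty)$ for $j>t$. Passing from $t$ to $t+1$ takes two updates. Query $V(1,n)$ for each $t$ and select the smallest answer. Then restore the parameters of that location and query all $n$ coordinates.\qed

\begin{remark}
Theorem \ref{thm:main} gives implicit access to the value functions of the DP. Let $g_b(\xi)$ be the optimal value on $[1,b]$ when the last $k$ fitted values are fixed to $\xi$. Let $\bar y$ be the last $k$ observations, and let $s$ be an integer vector with $\|\bar y+s\|_\infty\le U$. Completing the square shows that the convex conjugate satisfies
\[
g_b^*(s)=\langle s,\bar y\rangle+\tfrac12\|s\|_2^2-V_s(1,b),
\]
where $V_s$ refers to the data with $\bar y$ replaced by $\bar y+s$. Its gradient consists of the last $k$ coordinates of the corresponding fit. Both are obtained from $\cO(k)$ operations. For $k=1$, the gradients of $g_b^*$ at $-\lambda_b$ and $\mu_b$ are the two truncation points in the DP of \cite{YCL}.
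\end{remark}

\section{Conclusions}
\label{sec:concl}
For equally spaced, unweighted least squares data of polynomial size, fitted values and optimal values of GNIO of any fixed order can be maintained to inverse polynomial accuracy in $n^{o(1)}$ time per operation. The bound is worst-case for fitted values and amortized for optimal values. This extends the reuse of work offered by first-order DP to trend filtering and convex regression, without storing the multivariate value functions.

The answers are approximations with a guaranteed error, and the exponents of $L$ are large. We make no claim of practical speed. It remains open whether polylogarithmic time per operation is possible, and whether the results extend to arbitrary weights, uneven design points or other convex losses.

\end{document}
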